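# Right Censoring Limits Kernel Policy Evaluation to Logarithmically Many Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

With fully observed outcomes, kernel balancing weights estimate the value of a treatment rule at the rate $n^{-1/2}$ whenever the mean outcome has bounded kernel norm, however many covariates there are. Their extension to right censored data by imputation adds an error that grows with the dimension. We ask whether any method avoids this when the whole conditional distribution function obeys the kernel bound and censoring is conditionally independent but otherwise unknown. For the Gaussian kernel in $d$ dimensions, we show that the minimax evaluation error and the minimax regret both satisfy
$$\log\frac1{\text{risk}}\asymp\frac{\log n}{\log(e+d/\log n)}+\log\log n .$$
A polynomial rate is therefore possible if and only if $d=O(\log n)$. Once $d$ is at least a power of $n$, the risk is exactly of order $1/\log n$, and no bounded kernel is worse. A sequence of kernel regressions attains the upper bounds, and the lower bounds hold in randomized trials. We also show that imputation need not preserve the accuracy of a survival model: in high dimension, an error $r$ can become an error of order $1/\log(1/r)$, and this order is sharp.

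## 1 Introduction

An individualized treatment rule, or policy, assigns treatment on the basis of a patient's covariates. Evaluating a policy from observational data requires adjustment for those covariates, and there are often many of them. Balanced policy evaluation (Kallus, 2018) makes this adjustment with weights that equalize the means of functions in a reproducing kernel Hilbert space (RKHS). It needs no model for treatment assignment. Its error depends on the norm of the mean outcome and on overlap, but not on the number of covariates.

Leete, Kallus, Hudgens, Napravnik and Kosorok (2019) extend the method to survival outcomes by imputing the censored times. Their error bound contains the convergence rate $r_n$ of a survival model. They point out that nonparametric models converge slowly when there are many covariates, and they suggest kernel tuning and variable selection as remedies. This raises a question. Does the dimension enter only because a survival model was fitted, or does censoring itself remove the protection that the kernel assumption gave?

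Earlier results do not appear to settle this. Kallus and Santacatterina (2021) balance for censoring in discrete time, and Pham et al. (2024) obtain efficient root-$n$ estimation under RKHS assumptions on a fixed time grid. Xue et al. (2024) use kernel balancing under independent censoring. Westling et al. (2024) and Kubota, Takahashi and Saito (2026) allow covariate-dependent censoring, with guarantees that depend on the quality of nuisance models. On the negative side, Robins and Ritov (1997) show that uniform consistency fails when both the outcome model and the missingness mechanism are unrestricted. An RKHS bound rules out their example.

In this article we impose the RKHS bound on the conditional distribution function at every time, and we show that censoring still brings back the dimension. With the Gaussian kernel used by Leete et al., polynomial rates survive exactly as long as $d=O(\log n)$. The kernel assumption does not become useless beyond that point. It always guarantees the rate $1/\log n$, and in high dimension this is all it guarantees.

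The difficulty comes from near ties. Covariates may predict a short window in which both failure and censoring occur, without revealing which comes first. We measure how much of this a kernel bound permits. The logarithm is that of triangular truncation (Kwapień and Pełczyński, 1970), which also governs the margin of threshold classifiers (Forster et al., 2003). Our lower bound combines it with hidden types in the manner of Robins and Ritov.

Section 2 gives the setting and the estimator. Section 3 contains the upper bounds, the lower bounds and the analysis of imputation. Section 4 discusses what remains open. Two lemmas are proved in the Appendix.

## 2 Methods

### 2.1 Problem Setup and Notation

A subject has covariates $X$, treatment $A\in[m]=\{1,\dots,m\}$, failure time $T=T(A)\in(0,\tau]$ truncated at the end of follow-up, and censoring time $C\in(0,\infty]$. We observe $n\ge3$ independent copies of $(X,A,Y,\Delta)$, where $Y=\min(T,C)$ and $\Delta=\mathbf 1\{T\le C\}$.

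**Assumption 1.** $T(a)\perp A\mid X$ for every $a$, and $T\perp C\mid X,A$.

**Assumption 2 (Overlap).** $\Pr(A=a,\ Y=\tau\mid X)\ge\delta$ almost surely, for every $a$.

Write $S(t\mid x,a)=\Pr(T>t\mid X=x,A=a)$ and $\mu_a(x)=\int_0^\tau S(t\mid x,a)\,dt$. A policy $\pi$ gives treatment $a$ with probability $\pi_a(x)$. Its sample-average policy effect and its regret are
$$\mathrm{SAPE}(\pi)=\frac1n\sum_{i=1}^n\sum_a\pi_a(X_i)\mu_a(X_i),\qquad R(\pi)=\int\Big\{\max_a\mu_a-\sum_a\pi_a\mu_a\Big\}\,dP_X .$$
Regret is thus measured against the best unrestricted policy.

Let $\mathcal K$ be a measurable kernel with $\mathcal K(x,x)\le1$ and separable RKHS $\mathcal H$. Write $\|\cdot\|$ for its norm and $\mathcal K_x=\mathcal K(x,\cdot)$.

**Assumption 3 (Kernel bound).** For every $t<\tau$ and every $a$, there is $f_{t,a}\in\mathcal H$ with $\|f_{t,a}\|\le B$ and $S(t\mid X,a)=1-f_{t,a}(X)$ almost surely.

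Integrating over $t$ shows that $\tau-\mu_a$ has norm at most $\tau B$. Up to an additive constant, Assumption 3 is the usual specification condition, imposed for all bounded monotone rewards at once.

Let $\mathcal P$ be the set of distributions satisfying Assumptions 1–3. It places no smoothness condition on the covariate law, the propensity or the censoring law, and none on the dependence on time. We fix $m\ge2$, $B\ge1$, $0<\delta\le1/(4m)$ and $\tau$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on these four numbers.

### 2.2 Existing Approaches

Without censoring, Kallus (2018) estimates $\mathrm{SAPE}(\pi)$ by $n^{-1}\sum_iW_i^*T_i$. The weights are nonnegative, sum to $n$, and minimize a criterion such as
$$\sum_a\Big\|\frac1n\sum_i\big(W_i\mathbf 1\{A_i=a\}-\pi_a(X_i)\big)\mathcal K_{X_i}\Big\|^2+\frac1{n^2}\sum_iW_i^2 .$$
His root-$n$ bound follows by comparison with the inverse propensity weights. For those weights the first term has expectation at most $1/(\delta n)$, in any dimension.

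Leete et al. replace $T_i$ by a Buckley–James (1979) type imputation from a fitted survival function $\widehat S$:
$$\widehat Y=Y+(1-\Delta)\frac{\int_Y^\tau\widehat S(t\mid X,A)\,dt}{\widehat S(Y\mid X,A)} .\tag{1}$$
Let $\widetilde Y$ be the same quantity computed from $S$, so that $E[\widetilde Y\mid X,A]=\mu_A(X)$. They assume
$$\sup_{t<\tau}E_{X,A}\big|\widehat S(t\mid X,A)-S(t\mid X,A)\big|=O_p(r_n),\tag{2}$$
and their Lemma 1 states that $n^{-1}\sum_iW_i^*(\widehat Y_i-T_i)=O_p(r_n)$.

Condition (2) alone does not imply this, because (1) evaluates $\widehat S$ at a time that may depend on $X$. For example, take a randomized trial with $X$ uniform on $(0,1)$ and $\tau=3$. Given $X$, let $T$ and $C$ be independent and uniform on $\{X,3\}$ and $\{X,\infty\}$, respectively. Let $\widehat S$ be the survival function of the uniform law on $\{X+1/n,3\}$.

Then (2) holds with $r_n=1/n$, and their leave-one-out assumption holds because $\widehat S$ is nonrandom. Each subject is censored with probability $1/4$, and then $T=3$ while $\widehat Y\le5/2$. The weighted error is bounded and has mean at most $-1/8$, so it does not tend to zero. Theorem 4 gives the correct conclusion under Assumption 3.

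### 2.3 A Kernel Life Table

A life table multiplies the current survival estimate by the fraction who survive the next interval. We carry out this multiplication inside a regression, so that the target at each step is the survival function itself. The recursion resembles sequential regression (Bang and Robins, 2005), but runs forward in time. Let $\mathcal S=\{1-f:\|f\|\le B\}$.

**Algorithm 1.**

**Step 1:** Put $J=\lceil n^{1/4}\rceil$. Let $t_1<\dots<t_L$ be the distinct values below $\tau$ among the order statistics $Y_{(\lceil jn/J\rceil)}$, $1\le j<J$. Put $t_0=0$ and $t_{L+1}=\tau$.

**Step 2:** For each treatment $a$, start from $\widehat S_0=1$. For $j=1,\dots,L$, put $D_{ij}=\Delta_i\mathbf 1\{Y_i\le t_j\}$ and compute
$$\widehat S_j\in\operatorname*{arg\,min}_{s\in\mathcal S}\sum_{i:\,A_i=a,\ Y_i>t_{j-1}}\big\{s(X_i)-(1-D_{ij})\widehat S_{j-1}(X_i)\big\}^2 ,$$
breaking ties by the smallest $\|1-s\|$.

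**Step 3:** Set $\widehat S(t\mid x,a)=\widehat S_j(x)$ for $t_j\le t<t_{j+1}$, and $\widehat\mu_a(x)=\int_0^\tau\widehat S(t\mid x,a)\,dt$.

**Step 4:** Return $\widehat\psi(\pi)=n^{-1}\sum_i\sum_a\pi_a(X_i)\widehat\mu_a(X_i)$, and the policy $\widehat\pi$ that selects a maximizer of $\widehat\mu_a(x)$.

Each update is a norm-constrained kernel least squares problem. Neither the propensity nor the censoring law is estimated.

### 2.4 High Dimensional Considerations

By the Gaussian kernel we mean $\mathcal K(x,x')=\exp(-|x-x'|^2/2)$ on $\mathbb R^d$. Since the covariate law is unrestricted, a linear change of variables covers every Mahalanobis radial basis kernel with fixed hyperparameters. The dimension enters our results through
$$\kappa_n=\frac{\log n}{\log(e+d/\log n)} .$$
This is of order $\log n$ when $d=O(\log n)$, and is bounded when $d\ge n^\epsilon$. For the Gaussian kernel, define
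$$\underline\omega_n=\frac{e^{-5\kappa_n}}{\log n},\qquad \overline\omega_n=\min\Big\{\frac1{\log n},\ e^{-\kappa_n/400}\Big\}.$$
For any other kernel, put $\overline\omega_n=1/\log n$. In both cases $n^{-1/4}\lesssim\overline\omega_n^2$.

We use one fact about the Gaussian RKHS (Steinwart, Hush and Scovel, 2006). For each $z\in\mathbb R^d$, the functions
$$\phi_{z,\alpha}(x)=e^{-|x-z|^2/2}\,\frac{(x-z)^\alpha}{\sqrt{\alpha!}},\qquad\alpha\in\mathbb N_0^d,\tag{3}$$
form an orthonormal basis.

## 3 Theory

Algorithm 1 treats a subject who is censored inside an interval as having survived it. The resulting bias depends on how much that subject's own survival curve falls during the interval. The following lemma bounds this fall. Its proof is in the Appendix.

**Lemma 1 (Near ties).** *Let $J=\lceil n^{1/4}\rceil$. Suppose that $f_0,\dots,f_J\in\mathcal H$ have norms at most $B$, and that $0\le f_0(X)\le\dots\le f_J(X)\le1$ almost surely. Let $E_1,\dots,E_J$ be disjoint events, each of probability at most $p$, which may depend on $X$ in any way. Then*
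$$Q:=\sum_{j=1}^JE\big[\mathbf 1_{E_j}\{f_j(X)-f_{j-1}(X)\}^2\big]\lesssim(1+Jp)\,\overline\omega_n^2 .$$

**Theorem 1.** *For every kernel as in Section 2.1, every $P\in\mathcal P$ and every $a$, Algorithm 1 satisfies*
$$E\sup_{t<\tau}\int\{\widehat S(t\mid x,a)-S(t\mid x,a)\}^2\,dP_X(x)\lesssim\overline\omega_n^2 .$$
*Moreover,*
$$E\sup_\pi\big|\widehat\psi(\pi)-\mathrm{SAPE}(\pi)\big|\lesssim\overline\omega_n,\qquad E\,R(\widehat\pi)\lesssim\overline\omega_n .$$

*Proof.* Write $\mathbb P_n$ for the sample average, and $P$ for expectation over a new observation with the sample held fixed.

*Sampling error.* Let $\mathcal H_+$ be the RKHS of $1+\mathcal K$. In this space the constant $1$ has norm at most one. Every member of $\mathcal S$, and every difference of two members, has norm at most $2B$. Define
$$\zeta=\sup\big|(\mathbb P_n-P)\big[\eta\,\mathbf 1\{A=a,Y>t\}\,g(X)h(X)\big]\big|,$$
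where the supremum is over $a$, $t\ge0$, $\eta\in\{1,\Delta\}$, and $g,h$ in the unit ball of $\mathcal H_+$.

The product $g(x)h(x)$ is the inner product of $g\otimes h$ with a vector of norm at most $2$ in $\mathcal H_+\otimes\mathcal H_+$. Fix $a$ and $\eta$, symmetrize, and sort the observations by $Y$. The supremum is then bounded by $n^{-1}$ times the largest norm of a partial sum of a Hilbert-valued Rademacher series. Doob's inequality bounds the expectation of that largest norm by $4\sqrt n$. Hence $E\zeta\le16m/\sqrt n$.

Each open interval $(t_j,t_{j+1})$ contains at most $n/J$ observed times. Taking $g=h=1$, we see that its probability under $P$ is at most $p:=1/J+2m\zeta$.

*One update.* Fix $a$. Put $S_0=1$ and $S_j=1-f_{t_j,a}$, and let
$$e_j=\widehat S_j-S_j,\qquad g_j=S_{j-1}-S_j,\qquad D_j=\Delta\mathbf 1\{Y\le t_j\},$$
$$I_j=\mathbf 1\{A=a,\ Y>t_{j-1}\},\qquad E_j=\{A=a,\ \Delta=0,\ t_{j-1}<Y<t_j\}.$$
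The set $\mathcal S$ is convex and contains $S_j$, so optimality in Step 2 gives
$$\mathbb P_n\big[I_j\{\widehat S_j-(1-D_j)\widehat S_{j-1}\}e_j\big]\le0 .$$
Since $I_jD_j=\Delta(I_j-I_{j+1})$, the integrand equals
$$I_j(\widehat S_j-\widehat S_{j-1})e_j+\Delta(I_j-I_{j+1})\widehat S_{j-1}e_j .$$
Replacing $\mathbb P_n$ by $P$ therefore costs at most $12B^2\zeta$. With $\xi_j=S_j-(1-D_j)S_{j-1}$, we obtain
$$P[I_je_j^2]\le P[I_j|e_je_{j-1}|]-P[I_j\xi_je_j]+12B^2\zeta .\tag{4}$$

Now condition on $X$ and $A=a$. Let $G=\Pr(C>t_{j-1})$ and $\beta=\Pr(t_{j-1}<C<T\le t_j)$. Independent censoring gives $E[I_j]=S_{j-1}G$ and $E[I_jD_j]=Gg_j-\beta$. Thus $E[I_j\xi_j]=-S_{j-1}\beta$.

For $t_{j-1}<c<t_j$, monotonicity of $S$ gives $S_{j-1}\{S(c)-S_j\}\le S(c)\,g_j$. Integrating over the law of $C$ on this interval yields
$$0\le S_{j-1}\beta\le g_j\Pr(E_j\mid X,A=a).$$
The second term on the right of (4) is therefore at most $P[\mathbf 1_{E_j}g_j|e_j|]$.

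Apply $2uv\le u^2+v^2$ to both products in (4), and use $I_j-\mathbf 1_{E_j}\ge I_{j+1}$. This gives
$$P[I_{j+1}e_j^2]\le P[I_je_{j-1}^2]+P[\mathbf 1_{E_j}g_j^2]+24B^2\zeta .\tag{5}$$

*Summing the updates.* We have $e_0=0$, and $P[I_{j+1}e_j^2]\ge\delta P[e_j^2]$ by Assumption 2. Sum (5) and apply Lemma 1, padding the sequence with repeated functions and empty events. The result is
$$\max_{j\le L}P[e_j^2]\lesssim(1+Jp)\,\overline\omega_n^2+J\zeta .$$
For $t_j\le t<t_{j+1}$, we also have
$$\delta\,P\big[\{S_j(X)-S(t\mid X,a)\}^2\big]\le P(A=a,\ t_j<T\le t,\ C\ge\tau)\le p .$$
The first claim follows because $E[Jp]\lesssim1$ and $E[p+J\zeta]\lesssim n^{-1/4}$.

*Policies.* For fixed $t$, the function $\widehat S(t\mid\cdot,a)-(1-f_{t,a})$ has norm at most $2B$. Its empirical and population mean squares therefore differ by at most $4mB^2\zeta$. Integrating over $t$ gives
$$E\,P(\widehat\mu_a-\mu_a)^2+E\,\mathbb P_n(\widehat\mu_a-\mu_a)^2\lesssim\overline\omega_n^2 .$$
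Finally, $|\widehat\psi(\pi)-\mathrm{SAPE}(\pi)|\le\sum_a\mathbb P_n|\widehat\mu_a-\mu_a|$ for every $\pi$, and $R(\widehat\pi)\le\sum_aP|\widehat\mu_a-\mu_a|$. ∎

For the lower bound we need many covariate values whose survival curves fall one after another. The next lemma, also proved in the Appendix, supplies them.

**Lemma 2.** *Let $\mathcal K$ be the Gaussian kernel on $\mathbb R^d$, and let $M=n^2$. There are distinct points $x_1,\dots,x_M$ and functions $h_1,\dots,h_M\in\mathcal H$ such that*
$$h_j(x_i)=\mathbf 1\{i\le j\},\qquad\|h_j\|\le22/\underline\omega_n .$$

**Theorem 2.** *Let $\mathcal K$ be the Gaussian kernel on $\mathbb R^d$. For every policy $\pi$, every estimator $\check\psi$ and every learner $\check\pi$,*
$$\sup_{P\in\mathcal P}E\big|\check\psi-\mathrm{SAPE}(\pi)\big|\gtrsim\underline\omega_n,\qquad\sup_{P\in\mathcal P}E\,R(\check\pi)\gtrsim\underline\omega_n .$$
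*These bounds hold even if treatment is uniformly randomized, the covariate law is known, and some constant policy is optimal.*

**Corollary 3.** *For the Gaussian kernel in dimension $d=d_n$, let $\rho_n$ be either the minimax evaluation error or the minimax regret over $\mathcal P$.*

- *For all large $n$, uniformly in $d$, $\log(1/\rho_n)\asymp\kappa_n+\log\log n$.*
- *There is $\eta>0$ with $\rho_n=O(n^{-\eta})$ if and only if $d_n=O(\log n)$.*
- *If $d_n\ge n^\epsilon$ for a fixed $\epsilon>0$, then $\rho_n\asymp1/\log n$, with constants that also depend on $\epsilon$.*

The corollary follows from $\underline\omega_n\lesssim\rho_n\lesssim\overline\omega_n$. For its second part, note that $\kappa_n/\log n$ stays away from zero exactly when $d_n/\log n$ is bounded.

*Proof of Theorem 2.* Let $X$ be uniform on the points of Lemma 2, and let $A$ be uniform and independent of $X$. Put $w=\underline\omega_n/22$, so that $w\le1/2$ and $\|wh_j\|\le B$. Choose times
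$$0<s_1^-<s_1<s_1^+<s_2^-<\dots<s_M^+<\tau/32 .$$
In the laws below, any unassigned probability goes to $T=\tau$ or to $C=\infty$.

Under $P_\sigma$, each point $x_j$ has a type $\sigma_j$, which is either early or late.

- At an early point, $T=s_j^-$ with probability $w$, and there is no censoring.
- At a late point, $T=s_j^+$ with probability $w$, and $C=s_j$ with probability $1/2$.

Under $P_0$, at every point $x_j$, we have $C=s_j$ with probability $q=1/(4-2w)\le1/3$. Independently, $T=s_j^-$ with probability $w/2$ and $T=s_j^+$ with probability $w/\{4(1-q)\}$. The probability of failure before $\tau$ is thus $w$ under $P_\sigma$, and at most $7w/8$ under $P_0$.

All these distributions belong to $\mathcal P$. Overlap holds with constant $1/(4m)$. For the kernel bound, let $w'\le w$ be the probability of failure before $\tau$, and put $h_0=0$. At any $t<\tau$, the conditional distribution function is a convex combination of $w'h_{j-1}$ and $w'h_j$ for some $j$.

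Draw the types independently and uniformly. Given $X=x_j$, a single observation then has the same law as under $P_0$:

| Observed outcome | Probability |
|---|---|
| failure at $s_j^-$ | $w/2$ |
| censoring at $s_j$ | $1/4$ |
| failure at $s_j^+$ | $w/4$ |
| follow-up to $\tau$ | $3(1-w)/4$ |

The two laws of the sample therefore coincide on the event that $X_1,\dots,X_n$ are distinct. That event has probability at least $1-n^2/(2M)=1/2$.

Suppose that $\ell_0$ and $\ell_1$ are nonnegative functions of the decision which bound the loss from below under $P_0$ and under every $P_\sigma$, respectively. If $\ell_0+\ell_1\ge\gamma$, then integrating over the common event shows that the maximum risk is at least $\gamma/4$.

At every design point, the mean survival time is at least $\mu^+=\tau-28w\tau/32$ under $P_0$, and at most $\mu^-=\tau-31w\tau/32$ under $P_\sigma$.

For evaluation, use these laws in all arms. Take $\ell_0=(\mu^+-\check\psi)_+$ and $\ell_1=(\check\psi-\mu^-)_+$, so that $\gamma=3w\tau/32$.

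For learning, use them in arm 1 only. In the other arms, let $T=5\tau/64$ with probability $w$, without censoring. Their distribution functions are $0$ or $wh_M$, and their mean is $(\mu^++\mu^-)/2$. Put $\gamma=3w\tau/64$. At every point, arm 1 is better by at least $\gamma$ under $P_0$ and worse by at least $\gamma$ under $P_\sigma$. We may therefore take $\ell_1=\gamma\int\check\pi_1\,dP_X$ and $\ell_0=\gamma-\ell_1$. ∎

The atoms before $\tau$ are only a convenience. The proof is unchanged if each is replaced by a smooth density on a short interval, with the intervals disjoint and in the same order.

The same two lemmas determine what imputation does to the accuracy of a given survival model.

**Theorem 4.** *Let $N\ge3$ be an integer. Consider nonrandom conditional survival functions $\widehat S$ of a time in $(0,\tau]$ that are positive before $\tau$ and satisfy*
$$\sup_{t<\tau}E\big|\widehat S(t\mid X,A)-S(t\mid X,A)\big|\le1/N .$$

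- *For every kernel, every $P\in\mathcal P$ and every such $\widehat S$, we have $E(\widehat Y-\widetilde Y)^2\lesssim\overline\omega_N^2$.*
- *For the Gaussian kernel, there are $P\in\mathcal P$ and such an $\widehat S$, itself obeying the kernel bound, for which $E[\widetilde Y-\widehat Y\mid X,A]\gtrsim\underline\omega_N$ almost surely.*

*Proof.* Suppress $(X,A)$ from the notation. A censored subject has $Y<\tau$ and $S(Y)\ge\delta$. The ratio in (1) is at most $\tau$, so
$$|\widehat Y-\widetilde Y|\le\frac{1-\Delta}{\delta}\Big\{\int_0^\tau|\widehat S(t)-S(t)|\,dt+\tau|\widehat S(Y)-S(Y)|\Big\}.$$
The integral has mean square at most $\tau^2/N$.

For the other term, put $J=\lceil N^{1/4}\rceil$ and form a grid as in Step 1 from the population quantiles of $Y$. Each open grid interval has probability at most $1/J$. The variable $Z=\max_{j\le L}|\widehat S(t_j)-S(t_j)|$ satisfies $EZ^2\le J/N$, and it bounds the error when $Y$ is a grid point below $\tau$. If $t_{j-1}<Y<t_j$ with $j\le L$, monotonicity of both curves gives
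$$|\widehat S(Y)-S(Y)|\le Z+S(t_{j-1})-S(t_j).$$
The last interval $(t_L,\tau)$ contributes at most $1/J$ to the mean square. Lemma 1, with $N$ in place of $n$ and $E_j=\{A=a,\ t_{j-1}<Y<t_j\}$, now gives the first claim.

For the second, use the design of Theorem 2 with $N$ in place of $n$. At $x_j$, let $T=s_j^-$ with probability $w$ and $C=s_j$ with probability $1/2$. Let $\widehat S$ place the failure mass at $s_j^+$ instead. Both curves obey the kernel bound. At any time they differ at no more than one design point, so their mean absolute difference is at most $w/N^2$.

A subject is censored with conditional probability $(1-w)/2\ge1/4$. In that case $\widetilde Y=\tau$ and $\widehat Y=\tau-w(\tau-s_j^+)$. Hence $E[\widetilde Y-\widehat Y\mid X,A]\ge w\tau/5$. ∎

Suppose that $\widehat S$ is fitted on separate data with error $r=1/N$, and that the weights have bounded mean square. By Cauchy–Schwarz, using $\widehat Y$ in place of $\widetilde Y$ changes the weighted estimator by $O_p(\overline\omega_N)$. Conversely, the conditional bias in the second part passes to every choice of nonnegative weights that sum to $n$ and depend only on covariates and treatments. When $d\ge r^{-\epsilon}$, the worst-case effect of imputation is therefore exactly of order $1/\log(1/r)$.

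## 4 Discussion

The sensitivity to dimension noted by Leete et al. cannot be removed by a better estimator under kernel assumptions alone. The outcome model that gives root-$n$ evaluation in every dimension without censoring gives a polynomial rate, with censoring, only for logarithmically many covariates.

These are worst-case statements. The hard distributions change with $n$, and their covariates predict the timing of both failure and censoring very precisely. If instead $\Pr(\Delta=0,\ Y\in I\mid X)$ is at most a constant times $\Pr(Y\in I)$ for every interval $I$, then $Q=O(p)$ in the proof of Theorem 1. Algorithm 1 then has error $O(n^{-1/8})$ in any dimension. A condition of this kind is one way to recover a polynomial rate.

The constants $5$ and $1/400$ in our exponents are far apart. We have found the threshold for polynomial rates and the exact order of the risk for $d\ge n^\epsilon$, but only the order of its logarithm in between. In particular, we do not determine the best exponent when $d=O(\log n)$. Algorithm 1 also takes $B$ as known, and we have not studied its finite-sample performance.

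## 5 Appendix

*Proof of Lemma 1.* Put $g_j=f_j-f_{j-1}$. We prove the two bounds in the definition of $\overline\omega_n$ separately.

*Any bounded kernel.* Let $v_j=E[\mathbf 1_{E_j}g_j(X)\mathcal K_X]\in\mathcal H$. By Cauchy–Schwarz,
$$\sum_j\|v_j\|^2\le pQ .$$
Extend the sequence by setting $f_i=f_0$ for $-J<i<0$, $f_i=f_J$ for $J<i\le2J$, and $f_i=0$ outside $(-J,2J]$. Define
$$H_j=\sum_{l=1}^Jc_l\,(f_{j+l}-f_{j-l}),\qquad c_l=\frac1l-\frac1J .$$
For $1\le j,l\le J$, monotonicity gives $f_{j+l}(X)-f_{j-l}(X)\ge g_j(X)\ge0$. Also $\sum_lc_l=\sum_{l=2}^J1/l\ge\frac12\log J$. Therefore
$$\sum_{j=1}^J\langle H_j,v_j\rangle=\sum_{j=1}^JE[\mathbf 1_{E_j}g_j(X)H_j(X)]\ge\tfrac12Q\log J .$$

The map $(f_j)\mapsto(H_j)$ is a convolution whose Fourier multiplier has modulus
$$\Big|2\sum_{l=1}^J\Big(1-\frac lJ\Big)\frac{\sin l\theta}{l}\Big| .$$
The expression inside the bars is a Fejér mean of the function $\pi-\theta$ on $(0,2\pi)$, where $\pi$ now denotes the usual constant. Its modulus is thus at most $\pi$. Parseval's identity in $\ell^2(\mathbb Z;\mathcal H)$ gives $\sum_j\|H_j\|^2\le3\pi^2JB^2$. Combining these estimates by Cauchy–Schwarz yields
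$$Q\le\frac{12\pi^2B^2Jp}{\log^2J}\lesssim\frac{Jp}{\log^2n}.$$

*The Gaussian kernel.* Let $u=\lfloor\kappa_n/400\rfloor$. It suffices to show that $Q\lesssim(1+Jp)e^{-2u}$. Since $Q\le1$, we may assume $u\ge1$.

Let $U=\{x:f_J(x)>2Be^{-u}\}$. Because $g_j(X)\le f_J(X)$ and the events are disjoint, the contribution to $Q$ from $X\notin U$ is at most $4B^2e^{-2u}$.

We first cover $U$ by a few balls. If $z_1,\dots,z_q\in U$ have pairwise kernel values at most $e^{-2u}$, then
$$2Be^{-u}<\Big\langle f_J,\frac1q\sum_i\mathcal K_{z_i}\Big\rangle\le B\sqrt{1/q+e^{-2u}},$$
so $q\le e^{2u}$. Choose a maximal such family. Every $x\in U$ then satisfies $|x-z_i|^2\le4u$ for some $i$.

Put $k=11u$. Let $V$ be the span of the functions $\phi_{z_i,\alpha}$ in (3) with $i\le q$ and $|\alpha|\le k$. By the multinomial theorem, $\sum_{|\alpha|>k}\phi_{z_i,\alpha}(x)^2$ is the probability that a Poisson variable with mean $|x-z_i|^2$ exceeds $k$. A Chernoff bound gives
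$$\operatorname{dist}(\mathcal K_x,V)^2\le e^{4(e-1)u-k}\le e^{-4u},\qquad x\in U.\tag{6}$$

To bound the dimension of $V$, put $\ell=\log(e+d/\log n)\ge1$ and $k_0=\log n/(28\ell)\ge k$. Then
$$\log(e+ed/k_0)\le\log(28e\ell)+\ell\le6\ell .$$
We have $\binom{d+k}k\le(e+ed/k)^k$, and the right side increases with $k$. Hence
$$6u+\log\binom{d+k}{k}\le7k_0\ell=\tfrac14\log n\le\log J .$$
It follows that $\dim V\le e^{2u}\binom{d+k}k\le Je^{-4u}$.

We finish with the effective dimension of a covariance operator, as in Caponnetto and De Vito (2007). Let
$$\Sigma=E[\mathbf 1_U(X)\,\mathcal K_X\otimes\mathcal K_X],\qquad\Sigma_+=\Sigma+J^{-1}I,\qquad\lambda(x)=\mathbf 1_U(x)\,\|\Sigma_+^{-1/2}\mathcal K_x\| .$$
The operator $\Sigma\Sigma_+^{-1}$ is bounded above by both $I$ and $J\Sigma$. Taking its trace separately on $V$ and $V^\perp$, and using (6), we get
$$E\lambda(X)^2=\operatorname{tr}(\Sigma\Sigma_+^{-1})\le\dim V+Je^{-4u}\le2Je^{-4u}.$$
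Since $\sum_jg_j(X)^2\le1$ and $\|g_j\|\le2B$, we also have $\sum_j\|\Sigma_+^{1/2}g_j\|^2\le5B^2$.

When $X\in U$, almost surely $g_j(X)^2\le g_j(X)\le\|\Sigma_+^{1/2}g_j\|\,\lambda(X)$. Two applications of Cauchy–Schwarz bound the contribution to $Q$ from $X\in U$ by
$$\sum_j\|\Sigma_+^{1/2}g_j\|\sqrt{p\,E[\mathbf 1_{E_j}\lambda(X)^2]}\le B\sqrt{10Jp}\;e^{-2u}.$$
This completes the proof. ∎

*Proof of Lemma 2.* Put $y=d/\log n$. If $y<100$, then $5\kappa_n\ge\log n$. Choose $M$ points so far apart that their Gram matrix is at least $I/2$. Every vector of zeros and ones then has an interpolant of norm at most $\sqrt{2M}\le\sqrt2\,e^{5\kappa_n}$, which suffices.

Now let $y\ge100$. We write indices with $k$ digits in base $b$, where
$$b=\min\{\lceil\sqrt y\,\rceil,\ n^2\},\qquad k=\lceil2\log n/\log b\rceil .$$
These choices give $b\ge9$, $b^k\ge M$ and $k\log b\le4\log n$. They also give
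$$k\le1+\frac{4\log n}{\log y}\le\min\{1+5\kappa_n,\ 2\log n\},\qquad k(2b+1)\le6\sqrt y\,\log n\le d .$$

To encode one digit we use the square-root factorization of the triangular matrix of ones (see Fichtenberger, Henzinger and Upadhyay, 2023). Let $\gamma_l=\binom{2l}l4^{-l}$ for $l\ge0$, and $\gamma_l=0$ for $l<0$. These are the coefficients of $(1-z)^{-1/2}$, and $\gamma_l^2\le1/(l+1)$ for $l\ge0$. For $i,j\in[b]$, define $u_i=(\gamma_{l-i})_{l\in[b]}$ and $v_j=(\gamma_{j-l})_{l\in[b]}$. Then
$$\langle u_i,v_j\rangle=\mathbf 1\{i\le j\},\qquad|u_i|^2,\ |v_j|^2\le\Lambda:=1+\log b .$$

With $\mathbf e_i$ the $i$th coordinate vector, encode digit $i$ by
$$z_i=\Big(\mathbf e_i,\ u_i/\sqrt\Lambda,\ \sqrt{1-|u_i|^2/\Lambda}\Big)\in\mathbb R^{2b+1}.$$
We have $|z_i|^2=2$. For fixed $j$, the indicator $\mathbf 1\{i=j\}$ is a linear form in $z_i$ of norm one. The indicators $\mathbf 1\{i\le j\}$ and $\mathbf 1\{i<j\}$ are linear forms of norm at most $\Lambda$.

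Encode $\mathbf i\in[b]^k$ by $x_{\mathbf i}=(z_{i_1},\dots,z_{i_k})$, padded with zeros to length $d$. In lexicographic order,
$$\mathbf 1\{\mathbf i\le\mathbf j\}=\sum_{l=1}^{k-1}\mathbf 1\{i_l<j_l\}\prod_{q<l}\mathbf 1\{i_q=j_q\}+\mathbf 1\{i_k\le j_k\}\prod_{q<k}\mathbf 1\{i_q=j_q\}.$$
Each of these $k$ terms is a product of linear forms in disjoint blocks of coordinates. Multiply it by $e^{k-|x|^2/2}$, which equals one at every $x_{\mathbf i}$. Only square-free monomials occur, so (3) shows that the RKHS norm of the result is $e^k$ times the product of the norms of the forms. This is at most $e^k\Lambda$.

The sum of the $k$ terms therefore has norm at most
$$ke^k\Lambda\le2e^k\,k\log b\le8e^{1+5\kappa_n}\log n\le22/\underline\omega_n .$$
Keeping the first $M$ points proves the lemma. ∎
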